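# Closing the Duality Gap from an Infeasible Start: Equal and Unequal Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Homogeneous self-dual methods for linear programming quickly find either an approximate proof of infeasibility or a point with small residuals and $c^Tx-b^Ty\le\epsilon$. We ask what it costs to make $|c^Tx-b^Ty|$ and $x^Ts$ small as well, for Newton-type methods started at $(x,y,s)=(e,0,e)$.

With equal primal and dual step sizes, the worst-case cost is exponential in the number $n$ of variables, already for $\epsilon=1/10$. This holds under any fixed fraction-to-the-boundary rule. It also holds for polygonal paths in the self-dual embedding along which Tütüncü's minimal centrality condition holds with an inverse polynomial parameter. The examples have bounded entries of exponential bit length.

With unequal step sizes, $O(\sqrt n\,(\Gamma/\epsilon+\ln R))$ expected iterations suffice for arbitrary real data. Here $\Gamma$ is twice the norm threshold of the infeasibility test times $\max\{1,\|b\|,\|c\|\}$, and $R$ measures the size of the data. A deterministic version loses a logarithmic factor. Under a fixed fraction-to-the-boundary rule, the dependence on $1/\epsilon$ is optimal up to logarithmic factors.

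**Key words:** linear programming, infeasible-interior-point methods, self-dual, step sizes, stopping rules, lower bounds.

**AMS Subject classification:** 90C05, 90C51.

## 1 Introduction

We study the pair of linear programs

$$(LP)\qquad \min\{c^Tx: Ax=b,\ x\ge0\},\tag{1}$$

$$(LD)\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{2}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Nothing is assumed about feasibility. For $z=(x,y,s)$ with $x,s\ge0$, write $g=c^Tx-b^Ty$ and $\mathrm{res}(z)=\max\{\|Ax-b\|,\|A^Ty+s-c\|\}$.

Fix $0<\epsilon\le1\le\gamma$. Tütüncü's potential-reduction algorithm [13], which builds on the self-dual formulation of Ye, Todd, and Mizuno [14], stops when

$$\max\{\mathrm{res}(z),\ g\}\le\epsilon,\tag{3}$$

or when

$$-c^Tx>\gamma\|Ax\|\quad\text{or}\quad b^Ty>\gamma\|A^Ty+s\|.\tag{4}$$

We call a point satisfying (4) a *certificate*. It shows that all dual, or all primal, feasible solutions have norm greater than $\gamma$; see Todd and Ye [11]. The number of iterations is polynomial in $n$, $\ln(\gamma/\epsilon)$, and the logarithm of the size of the data. No condition number appears.

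Test (3) is one-sided, and it accepts points with a very negative gap. Tütüncü would prefer the test

$$\max\{\mathrm{res}(z),\ x^Ts\}\le\epsilon.\tag{5}$$

He notes, following [11], that a polynomial bound for (5) is hard to obtain, and he reaches (5) by switching to a feasible method on a perturbed problem. Neither test guarantees that the two objective values agree. The complete requirement, an absolute version of the standard error measures in [7], is

$$\max\{\mathrm{res}(z),\ x^Ts,\ |g|\}\le\epsilon.\tag{6}$$

The method of [13] also allows different step sizes in the primal and dual spaces, although its complexity bound makes no use of this freedom. Our question joins these two features: *how many iterations are needed to reach (6) or a certificate, and does the answer depend on whether the step sizes are equal?*

We work in exact arithmetic and always start at $(e,0,e)$. Call a method *$\delta$-damped*, for $0<\delta<1$, if $x^{k+1}\ge\delta x^k$ and $s^{k+1}\ge\delta s^k$ at every iteration. This is the usual fraction-to-the-boundary rule. For the Newton-type methods defined in Section 2 we prove the following.

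- **Equal step sizes.** On an explicit family with $\epsilon=1/10$ and $\gamma=2$, every $\delta$-damped method needs more than $2^{n/2-3}/\log_2(1/\delta)$ iterations. A similar bound holds without damping if the minimal centrality condition of [13] holds along the steps in the self-dual embedding. With the unit steps used in its analysis, the algorithm of [13] is exponential even for (5). A matching upper bound of the form $2^{O(n)}$ times logarithmic terms holds for all data.
- **Unequal step sizes.** A $\frac12$-damped randomized method needs $O(\sqrt n\,(\Gamma/\epsilon+\ln R))$ expected iterations on every instance, with $\Gamma$ and $R$ defined in Section 2. A deterministic method, which also takes negative steps, loses a factor $\ln(\Gamma/\epsilon)$.
- **Any step sizes.** On a second family, with $n=O(\ln^2(1/\epsilon))$ and $\gamma=\sqrt n$, every $\delta$-damped method needs more than $1/(50n\epsilon\log_2(1/\delta))$ iterations.

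Thus, for damped methods at constant or inverse polynomial accuracy, unequal steps turn an exponential worst case into a polynomial one. For these methods, (6) admits no bound polynomial in $n$ and $\ln(1/\epsilon)$, in contrast with (3) and (5).

The closest lower bounds are those of Allamigeon, Benchimol, Gaubert, and Joswig [1] and of Allamigeon, Gaubert, and Vandame [3]. They concern feasible methods, and they necessarily ask for an enormous reduction of the gap. Our first family defeats constant accuracy, and our result on paths constrains only one complementary product. As in [1], the coefficients have exponential bit length, so there is no conflict with bounds polynomial in the bit length.

The known bounds for approximate optimality in [9, 5] involve feasibility measures or the size of an optimal solution. Kojima, Megiddo, and Mizuno [6] prove global convergence with distinct step sizes. We know of no earlier polynomial bound for (6) that is free of condition measures, even for fixed $\epsilon$.

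Several ideas are borrowed. Our basic matrix is a hyperbolic version of the reflection construction of Ben-Tal and Nemirovski [4]. Centers indexed by two residual parameters appear in [8]. Tsuchiya, Lourenço, Muramatsu, and Okuno [12] showed that, for a semidefinite program with a duality gap, the limiting perturbed optimal value depends on the ratio of the two perturbations. Our first family imitates such a program over a very long range.

Section 2 collects identities and facts about centering. Section 3 treats equal step sizes, and Section 4 gives the lower bound for arbitrary ones. Section 5 presents the algorithms. Norms are Euclidean unless marked, $e$ is a vector of ones, $X=\mathrm{diag}(x)$, $S=\mathrm{diag}(s)$, and $N=n+1$.

## 2 Residual factors and the self-dual formulation

A *Newton-type method* computes a direction from

$$A\Delta x=\eta(b-Ax),\qquad A^T\Delta y+\Delta s=\eta(c-A^Ty-s),\qquad S\Delta x+X\Delta s=h,\tag{7}$$

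for some scalar $\eta$ and vector $h$. It then moves to $(x+\alpha_P\Delta x,\ y+\alpha_D\Delta y,\ s+\alpha_D\Delta s)$, keeping $x,s>0$. The algorithm of [13] has this form.

Put $\bar b=b-Ae$, $\bar c=c-e$, and $\bar z=c^Te+1$. Every iterate has *factors* $(p,q)$, meaning that

$$Ax=b_p:=b-p\bar b,\qquad A^Ty+s=c_q:=c-q\bar c.$$

Initially $p=q=1$. A step multiplies $p$ by $1-\alpha_P\eta$ and $q$ by $1-\alpha_D\eta$. With equal step sizes we always have $p=q$, and we write $\nu$ for the common value.

Define

$$G_P:=p\,\bar b^Ty=p\,(e^Ts-e^Tc_q+b^Ty),\qquad G_D:=-q\,\bar c^Tx=q\,(e^Tx-c^Tx).\tag{8}$$

Then $b_p^Ty=b^Ty-G_P$ and $c_q^Tx=c^Tx+G_D$, so

$$x^Ts=g+G_P+G_D.\tag{9}$$

Substituting (8) into (9) gives

$$p\,e^Ts+q\,e^Tx=x^Ts-(1-q)c^Tx+(1-p)b^Ty+p\,e^Tc_q.\tag{10}$$

The problem (HSDP) of [14] minimizes $N\theta$ subject to $x,s,\tau,\kappa\ge0$ and

$$Ax=b\tau-\bar b\theta,\quad A^Ty+s=c\tau-\bar c\theta,\quad \kappa=b^Ty-c^Tx+\bar z\theta,\quad \bar b^Ty-\bar c^Tx+\bar z\tau=N.$$

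Its optimal value is zero, and its initial point is $(e,0,e)$ with $\tau=\kappa=\theta=1$. By skew-symmetry, any two feasible points satisfy

$$x^Ts'+s^Tx'+\tau\kappa'+\kappa\tau'=N(\theta+\theta').\tag{11}$$

In particular, $x^Ts+\tau\kappa=N\theta$ and $e^Tx+e^Ts+\tau+\kappa=N(1+\theta)$.

If $\tau>0$, the *scaled point* $(\bar x,\bar y,\bar s)=(x,y,s)/\tau$ has equal factors $\nu=\theta/\tau$. Its gap satisfies $g+\bar\kappa=\bar z\nu$, where $\bar\kappa=\kappa/\tau$. The *minimal centrality condition* of [13] is $\bar\kappa\ge\lambda(\bar x^T\bar s+\bar\kappa)/N$, or equivalently $\tau\kappa\ge\lambda\theta$.

Our upper bounds use the quantities

$$\Gamma=2\gamma\max\{1,\|b\|,\|c\|\},\qquad R=N+\|\bar b\|+\|c\|_1,\qquad \nu_0=\frac{\epsilon}{100(R+5\Gamma)}.$$

Note that $\|\bar b\|$, $\|\bar c\|$, $|\bar z|$, and $|e^Tc_q|$ for $q\in[0,1]$ are all at most $R$.

Call $z$ *$\mu$-centered* if $\|XSe-\mu e\|\le\mu/20$. A *centering step* with target $\mu$ uses $\eta=0$, $h=\mu e-XSe$, and unit step sizes. The next lemma is standard.

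**Lemma 2.1** *If $\|XSe-\mu e\|\le\mu/4$, a centering step gives a $\mu$-centered point and changes each component of $x$ and $s$ by at most a third of its value. Hence a $\mu$-centered point can be turned into a $\mu'$-centered point with the same factors in $O(1+\sqrt n\,|\ln(\mu'/\mu)|)$ steps.*

PROOF: Let $D=(XS^{-1})^{1/2}$. The vectors $D^{-1}\Delta x$ and $D\Delta s$ are orthogonal, and their sum $(XS)^{-1/2}h$ has squared norm at most $\mu/12$. So the vector of products $\Delta x_i\Delta s_i$ has norm at most $\mu/24$, and the relative changes are at most $1/3$. At a centered point, the hypothesis still holds after the target is changed by a relative amount of at most $1/(8\sqrt n)$. □

The same proof applies to the $N$ complementary pairs of (HSDP). The *short-step homogeneous method* takes centering steps there with targets $(1-1/(8\sqrt N))^k$. After each step, $\theta$ equals the target. The scaled iterates are $\frac12$-damped and $\bar\mu$-centered, where $\bar\mu=\theta/\tau^2$.

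**Lemma 2.2** *Let $0<\nu_1\le\nu_0$. If an iterate of this method has $\theta\le(\nu_1/(5\Gamma))^2$ and its scaled point is not a certificate, then $\theta/(4N^2)\le\bar\mu<4\Gamma$ and $\nu\le\nu_1$.*

PROOF: The lower bound follows from $\tau\le2N$. Since (4) fails,

$$\kappa\le R\theta+\gamma(\|Ax\|+\|A^Ty+s\|)\le\Gamma\tau+3\gamma R\theta.$$

Multiply by $\tau/\theta$ and use $\tau\kappa\ge\theta/2$ to get $\frac12\le\Gamma/\bar\mu+3\gamma R\sqrt{\theta/\bar\mu}$. As $\gamma R\sqrt\theta\le10^{-3}$, this forces $\bar\mu<4\Gamma$. Finally, $\nu=\sqrt{\theta\bar\mu}\le\nu_1$. □

## 3 A family of hard problems for equal step sizes

Given $r>1$ and an integer $\ell\ge1$, let $T_j=r^{2^{j-1}}$ for $1\le j\le\ell$. Let $M$ be the skew-symmetric matrix, indexed by $0,\dots,\ell$, with

$$M_{ij}=1/T_j\qquad(i<j).$$

Write $e_j$ for the $j$th unit vector.

**Lemma 3.1** *For each $t=r^i$ with integer $0\le i\le2^{\ell-1}$, there is a vector $u(t)\ge0$ with*

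$$u_0(t)=1,\qquad e^Tu(t)=t,\qquad Mu(t)\ge e_0-e/t.$$

PROOF: Set $t_\ell=t$ and $t_{j-1}=\min\{t_j,\,T_j/t_j\}$. By downward induction, $t_j$ is an integer power of $r$ in $[1,T_j]$ for $j\ge1$. Hence $t_1\in\{1,r\}$ and $t_0=1$.

Put $u_0=1$ and $u_j=t_j-t_{j-1}\ge0$. Either $u_j=0$ or $T_j=t_jt_{j-1}$, and in both cases $u_j/T_j=1/t_{j-1}-1/t_j$. The sums therefore telescope. We get $e^Tu=t$, $(Mu)_0=1-1/t$, and, for $j\ge1$,

$$(Mu)_j=\frac1{t_j}-\frac1t-\frac{t_{j-1}}{T_j}\ge-\frac1t.\qquad\square$$

For the rest of this section take $r=2$, $\ell\ge3$, and $T=T_\ell$. Consider

$$(P_\ell)\qquad\min\ u_*-u_0\quad\text{s.t.}\quad w_*=1-u_0,\quad w=Mu+(u_*-1)e_0,\quad u_*,u,w_*,w\ge0.$$

Thus $x=(u_*,u,w_*,w)$, $A=[-\tilde M\ \ I]$, $b=d$, and $c=(d,0)$, where

$$\tilde M=\begin{pmatrix}0&-e_0^T\\ e_0&M\end{pmatrix},\qquad d=\begin{pmatrix}1\\-e_0\end{pmatrix}.$$

We have $n=2\ell+4$ and $\log_2T=2^{n/2-3}$. The entries of $A$ lie in $[-1,1]$, and $\|b\|=\|c\|=\sqrt2$. Also $e^Tc=0$, $\bar z=1$, and $\|\bar c\|=\sqrt{n+2}$.

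Each vector $U=(u_*,u)$ gives a solution of the primal and dual equations, not necessarily nonnegative:

$$\hat x=(U,\ \tilde MU+d),\qquad \hat y=-U,\qquad \hat s=(\tilde MU+d,\ U).$$

The choice $u_*=1$, $u=0$ gives feasible solutions with $\|\hat x\|=\sqrt2$ and $\|(\hat y,\hat s)\|=\sqrt3$. So **no certificate exists for $\gamma\ge2$**.

**Lemma 3.2** *Let $z$ have $x,s\ge0$ and equal factors $\nu$. Then $\nu\ge\min_ix_i$ and $-g\le2+2\nu$. Moreover, for every $t\in\{1,2,4,\dots,T\}$,*

$$2\le g+3\nu t+\frac{e^Tx+e^Ts}{t}.\tag{12}$$

PROOF: The last row of $A$ is nonnegative and has right-hand side zero. So the last row of $Ax=b_\nu$ says that $\nu$ is a weighted average of components of $x$.

For any $U$ we have $b^T\hat y=-c^T\hat x$ and $\bar b^T\hat y=-\bar c^T\hat x=e^T\hat x-c^T\hat x$. Hence

$$\hat s^Tx+\hat x^Ts=c^Tx-b_\nu^T\hat y+c_\nu^T\hat x-b^Ty=g+2c^T\hat x+2\nu\,(e^T\hat x-c^T\hat x).$$

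For $u_*=1$, $u=0$, the left side is nonnegative, $c^T\hat x=1$, and $e^T\hat x=2$. This gives $-g\le2+2\nu$.

For $u_*=0$, $u=u(t)$, we have $\hat x,\hat s\ge-e/t$ and $c^T\hat x=-1$. The $j$th column sum of $M$ is at most $j/T_j\le\frac12$ for $j\ge1$, and is negative for $j=0$. So $e^T\hat x-c^T\hat x=t+e^TMu\le3t/2$, and (12) follows. □

**Theorem 3.1** *On $(P_\ell)$, every point with $x,s\ge0$ and equal factors $\nu$ that satisfies (6) with $\epsilon\le1/10$ has $\nu<1/(5T)$. Consequently, a $\delta$-damped Newton-type method with equal step sizes needs more than*

$$2^{n/2-3}/\log_2(1/\delta)$$

*iterations to satisfy (6).*

PROOF: The bound on the dual residual gives $n\nu^2\le\epsilon^2$. By (10),

$$\nu\,(e^Tx+e^Ts)=x^Ts-(1-\nu)g+n\nu^2\le0.21.$$

Suppose $\nu\ge1/(5T)$. Some power of two $t\le T$ then has $\nu t\in[\frac15,\frac25]$, and (12) gives

$$2\le0.1+3\nu t+\frac{0.21}{\nu t}\le1.825.$$

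The last inequality holds by convexity, after checking the two endpoints. This is a contradiction.

After $k$ damped steps, $\delta^k\le\min_ix_i\le\nu$. The iteration bound follows. □

For $n=18$, equal steps must therefore reduce the residuals by a factor of more than $2^{64}$ before (6) can hold with $\epsilon=1/10$. We next replace damping by minimal centrality. The directions and step lengths are then arbitrary.

**Theorem 3.2** *Let $0<\lambda\le1$. Consider a polygonal path in the feasible region of (HSDP) for $(P_\ell)$ that starts at the initial point and satisfies $\tau\kappa\ge\lambda\theta$ throughout. If its last scaled point satisfies (6) with $\epsilon\le1/10$, then the number of its segments is at least*

$$\frac{2^{n/2-3}-\log_2N}{\log_2(40N^2/\lambda)}.$$

PROOF: Take a point of the path with $T^{-2}\le\theta\le1$. Apply (12) to its scaled point, use $g\le\nu$, and multiply by $\tau$. This gives $2\tau\le4\theta t+2N/t$. Choose for $t$ the least power of two with $t\ge\theta^{-1/2}$. Lemma 3.2 also gives $\kappa=\theta-\tau g\le2\tau+3\theta$. Therefore

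$$\tau\le2N\sqrt\theta,\qquad\kappa\le5N\sqrt\theta.\tag{13}$$

At the last point, Theorem 3.1 gives $\theta=\nu\tau\le N(1+\theta)/(5T)$. Since $N<T$, we have $\theta\le1$ there. Then either $\theta<T^{-2}$, or (13) gives $\theta\le2N\sqrt\theta/(5T)$. In both cases $\theta\le N^2/T^2$. So the path contains a portion on which $\theta$ goes from $1$ to $N^2/T^2$ and stays between these values.

Take a segment of this portion, with end values $\theta_a>\theta_b$. Consider the convex combination that puts weight $\sqrt{\theta_b/\theta_a}$ on the first end. It has $\theta\ge\sqrt{\theta_a\theta_b}$. By (13), it also has $\tau\le4N\sqrt{\theta_b}$ and $\kappa\le10N\sqrt{\theta_b}$. The centrality condition now gives $\sqrt{\theta_a/\theta_b}\le40N^2/\lambda$. Multiplying over the segments proves the bound. □

Either half of (6) can be enough to cause this behavior.

**Corollary 3.1** *Theorem 3.2 remains true if the last scaled point is only required to satisfy one of the following:*

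*(i) $\max\{\mathrm{res},|g|\}\le\lambda/(20N)$;*

*(ii) test (5) with $\epsilon\le\lambda/20$, together with $x_is_i\ge\lambda\theta$ for all $i$ before scaling.*

PROOF: Recall that $g=\nu-\bar\kappa$ and $0\le\nu\le\mathrm{res}$. In case (i), $\bar\kappa\le\lambda/(10N)$, so $\bar x^T\bar s\le N\bar\kappa/\lambda\le1/10$. In case (ii), $\tau\kappa\le N\theta\le2x^Ts/\lambda$, so $\bar\kappa\le1/10$. In both cases (6) holds with $\epsilon=1/10$. □

With $\lambda=1/2$, this covers the predictor-corrector method of [14]. For that method, replacing $g$ by $|g|$ in (3) changes a polynomial bound into an exponential one.

**Corollary 3.2** *Run Algorithm 1 of [13] on $(P_\ell)$ from $(e,0,e)$, with $\kappa^0=1$, $\gamma\ge2$, and $\alpha_P=\alpha_D=\alpha_\kappa=1$. If its first stopping test is replaced by (5) with $\epsilon\le1/10$, it takes more than $2^{n/2-3}$ iterations.*

PROOF: Each iteration starts with $\tau=1$. Let $\pi=(XSe,\kappa)$ and $\mu=e^T\pi/N$. We use equations (10) and (11) of [13]. The direction satisfies $\Delta x^T\Delta s+\Delta\tau\Delta\kappa=0$. The linearized change of $\pi$ is $\alpha(\sigma\mu e-\pi)$, with $\alpha>0$ and $\sigma\in\{\frac12,1\}$. The normalization of $\alpha$ bounds the relative change of each of $x_i,s_i,\tau,\kappa$, and the linearized relative change of each product, by $1/(3\sqrt2)<\frac14$.

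The scaled iterates are thus $\frac12$-damped. They satisfy $g+\kappa=\nu$, because unit steps multiply all three residuals by a common factor. It suffices to show that the share $\zeta=\kappa/(N\mu)$ never exceeds $\frac12$. In that case $\kappa\le x^Ts$, so (5) implies (6), and Theorem 3.1 applies.

Initially $\zeta=1/N$. Put $\xi=\Delta\tau+\Delta\kappa/\kappa=\alpha(\sigma\mu/\kappa-1)$, so that $|\xi|<\frac14$. Before rescaling, the new product $\tau\kappa$ is at most $\kappa(1+\xi/2)^2$. The new sum of products is $(1-\alpha(1-\sigma))N\mu\ge\frac34N\mu$.

If $\zeta<\frac14$, the new share is less than $\frac14(\frac98)^2\frac43<\frac12$. If $\zeta\ge\frac14$, then $N\ge11$ gives $\xi\le-\alpha(1-4\sigma/11)$. Hence

$$(1+\xi/2)^2\le1+15\xi/16\le1-\alpha(1-\sigma),$$

and the share does not increase. □

The growth in $n$ is never worse than exponential. The proof uses the maximal-coordinate idea of [2].

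**Proposition 3.1** *On every instance, the short-step homogeneous method reaches (6) or a certificate in $O(\sqrt n\,(4^n\ln(N\Gamma/\epsilon)+\ln R))$ iterations.*

PROOF: For $\theta\in[0,1]$, let $\tau^*(\theta)$ be the largest $\tau'$ over feasible points with $\theta'\le\theta$. The feasible points with $\theta'\le1$ form a polytope with at most $2^{2N+1}$ vertices. So $\tau^*$ is nonnegative, nondecreasing, concave, and piecewise linear with at most that many pieces. On each piece it equals $a+a'\theta$ with $a,a'\ge0$.

At an iterate, (11) gives $\kappa\tau^*\le2N\theta$. Hence $\tau\le\tau^*\le4N\tau$.

After $O(\sqrt n\ln(R\Gamma/\epsilon))$ iterations, Lemma 2.2 applies with $\nu_1=\nu_0$. If in addition $\bar\mu\le\epsilon/(2N)$, then (6) holds. So, until the method stops, $\epsilon/(2N)<\theta/\tau^2<4\Gamma$. It follows that $\max\{a/\sqrt\theta,\ a'\sqrt\theta\}$ lies in a fixed interval whose endpoints have ratio $O(N\sqrt{N\Gamma/\epsilon})$.

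On each piece, this confines $\ln\theta$ to two intervals of length $O(\ln(N\Gamma/\epsilon))$. Each iteration lowers $\ln\theta$ by at least $1/(8\sqrt N)$. □

## 4 A lower bound for arbitrary step sizes

Chaining copies of $M$ approximates a high root, and such a root gains only a little each time its argument doubles. Let $k\ge2$, and build $M$ with $\ell=2k$ and $r=2^{1/2^k}$. Consider

$$(Q_k)\qquad\begin{array}{lll}\min&-u^k_0\\ \text{s.t.}&w^j=Mu^j+e-u_0^j\,e_0,&j=1,\dots,k,\\ &e^Tu^{j+1}=u^j_0,&j=1,\dots,k-1,\\ &u^k_0+\xi_1=2,\quad\xi_2=0,\end{array}$$

with all variables nonnegative. Here $n=4k^2+2k+2$, the entries of $A$ lie in $[-1,1]$, $\|b\|\le\sqrt n$, and $\|c\|=1$.

Setting all $u^j=0$ gives a primal feasible point of norm at most $\sqrt n$. A single multiplier $-1$, on the row containing $\xi_1$, gives a dual feasible point. So no certificate exists for $\gamma=\sqrt n$, and for this choice $\Gamma\le2n$.

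**Theorem 4.1** *Let $\epsilon=1/(50n2^k)$, so that $n=O(\ln^2(1/\epsilon))$. On $(Q_k)$, every $\delta$-damped Newton-type method, whatever its step sizes, needs more than*

$$\frac1{50\,n\,\epsilon\,\log_2(1/\delta)}$$

*iterations to satisfy (6).*

PROOF: Let an iterate $z$ with factors $(p,q)$ satisfy (6). The row $\xi_2=0$ gives $0\le p\le\epsilon$.

Let $d$ have $u^1=e_\ell$, $w^1=Me_\ell\ge0$, and zeros elsewhere. Then $Ad=0$ and $c^Td=0$, so $d^Ts=q\,e^Td$. Hence $q\ge\min_is_i>0$. Also $q\le\epsilon$, since $\|\bar c\|\ge1$. It suffices to prove $q<2^{-2^k}$, so suppose otherwise.

Write $V=u_0^k=-c^Tx$. Then $-b^Ty=V+g\le3$ and $e^Tc_q=qn-(1-q)\le0$. By (10),

$$q\,e^Tx\le x^Ts-g+q\,c^Tx-p\,b^Ty\le5\epsilon.$$

Put $a_0=5\epsilon/q\ge\max\{1,e^Tu^1\}$ and $a_j=\max\{1,u^j_0\}$. Each constraint is violated by at most $\epsilon$. Multiplying the $j$th block by $(u^j)^T$ and using skew-symmetry gives $(u^j_0)^2\le(1+\epsilon)e^Tu^j$. Thus $a_j^2\le(1+\epsilon)^2a_{j-1}$, and by induction

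$$V\le(1+\epsilon)^2a_0^{1/2^k}.$$

Choose an integer $i$ with $2a_0\le2^i<4a_0$. Our supposition gives $i\le2^k$. Set $W=r^i\in[1,2]$. Then

$$V\le W/r+6\epsilon.\tag{14}$$

We now build a feasible point $\hat x$ with objective value $-W$. Let $t_j=W^{2^{k-j}}$ and $\hat u^j=t_j\,u(t_j)$. Lemma 3.1 applies because $i\,2^{k-j}\le2^{\ell-1}$. It gives $\hat u^j_0=t_j$, $e^T\hat u^j=t_j^2\le2^i$, and $\hat w^j\ge0$. The linking equations hold since $t_{j+1}^2=t_j$.

The column sums of $M$ are at most $\ell$, so $e^T\hat x-c^T\hat x\le k(2\ell+1)2^i+2\le n2^i$. Therefore

$$0\le\hat x^Ts=c_q^T\hat x-b^Ty\le-W+qn2^i+V+g\le V-W+(20n+1)\epsilon.$$

Together with (14), this gives

$$2^{-k-1}\le W(1-1/r)\le(20n+7)\epsilon,$$

which contradicts the choice of $\epsilon$. □

## 5 An algorithm with unequal step sizes

By (9), at a point with small $x^Ts$ the obstacle to (6) is $G_P+G_D$. Let $v(p,q)$ be the optimal value of the problem with data $(A,b_p,c_q)$. A large $G_P$ means that halving $p$ raises $v$. A large $G_D$ means that halving $q$ lowers $v$.

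With equal steps these effects can cancel for a very long time. Changing the factors separately prevents the cancellation, and $v$ cannot move far unless a certificate appears.

**Lemma 5.1** *Let $z$ have factors $p,q\in(0,\nu_0]$ and $x^Ts\le2\Gamma$. If $z$ is not a certificate, then*

$$c^Tx\ge-\Gamma,\qquad b^Ty\le\Gamma,\qquad p\,e^Ts+q\,e^Tx\le5\Gamma,\qquad-\frac\epsilon{100}\le G_P,G_D\le6\Gamma.$$

PROOF: The first two bounds follow from the failure of (4). Rewrite (10) as

$$p\,e^Ts+q\,e^Tx+(1-q)(c^Tx+\Gamma)+(1-p)(\Gamma-b^Ty)=x^Ts+p\,e^Tc_q+(2-p-q)\Gamma\le5\Gamma.$$

All four terms on the left are nonnegative. This gives the third bound, and also $c^Tx\le5\Gamma$ and $b^Ty\ge-5\Gamma$. Now use (8) and the definition of $\nu_0$. □

We use two levels of centering,

$$\mu_{\rm hi}=\Gamma/n,\qquad\mu_{\rm lo}=\epsilon/(200n).$$

By Lemma 2.1, passing from one to the other takes $O(\sqrt n\ln(\Gamma/\epsilon))$ steps. A $\mu_{\rm lo}$-centered point has $x^Ts\le\epsilon/100$. If it satisfies the hypotheses of Lemma 5.1, then

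$$v(p,q)-\frac{\epsilon}{100}\le b_p^Ty\le c_q^Tx\le v(p,q)+\frac{\epsilon}{100},\qquad|v(p,q)|\le1.01\,\Gamma.\tag{15}$$

If moreover $G_P,G_D\le\epsilon/2$, then (9) shows that it satisfies (6).

The factors are changed at the high level, in *legs*. A leg goes from $(p_0,q_0)$ to $(p_1,q_1)$. All four numbers lie in $(0,\nu_0]$, and both ratios $p_1/p_0$ and $q_1/q_0$ lie in $\{\frac14,\frac12,2,4,8\}$. Interpolate linearly for $t\in[0,1]$, and put

$$a_P=-\dot p/p(t),\qquad a_D=-\dot q/q(t).$$

Then $\frac12\le|a_P|,|a_D|\le7$. At a $\mu_{\rm hi}$-centered point with parameter $t$, solve (7) with $\eta=1$ and $h=0$. Set

$$\omega=\|X^{-1}\Delta x\|=\|S^{-1}\Delta s\|,\qquad\Delta t=\min\Big\{1-t,\ \frac1{140\,\omega}\Big\}.$$

Use the step sizes

$$\alpha_P=a_P\Delta t,\qquad\alpha_D=a_D\Delta t,$$

and then take one centering step. This alternation of feasibility and centering steps is similar to that in [10]. We stop at once if a centered iterate is a certificate.

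**Lemma 5.2** *A leg is well defined and $\frac12$-damped. In $O(\sqrt n)$ iterations it produces a certificate or a $\mu_{\rm hi}$-centered point with factors $(p_1,q_1)$.*

PROOF: Write $\mu=\mu_{\rm hi}$. The first step produces the factors belonging to $t+\Delta t$. Its relative changes in $x$ and in $s$ have norm at most $1/20$. Afterwards,

$$\|XSe-\mu e\|\le\Big(\frac1{20}+\frac{21}{20}\Big(\frac1{10}+\frac1{400}\Big)\Big)\mu<\frac\mu4,$$

so Lemma 2.1 restores centrality.

Let $z^0,\dots,z^J$ be consecutive centered iterates, none of them a certificate, with parameters $t_0<\dots<t_J<1$. We show that $J=O(\sqrt n)$. Let $z^*_j$ be the exact center with the same factors as $z^j$, that is, the point whose products all equal $\mu$.

*Comparison with the exact center.* Drop the index $j$, and put $\xi_i=x_i/x_i^*$ and $\zeta_i=s_i/s_i^*$. Since $(x-x^*)^T(s-s^*)=0$, we have $\sum(\xi_i+\zeta_i)=\sum(1+\xi_i\zeta_i)$. Hence

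$$\sum_i\big(\sqrt{\xi_i}-\sqrt{\zeta_i}\big)^2=\sum_i\big(1-\sqrt{\xi_i\zeta_i}\big)^2\le\frac1{400}.$$

As $|\xi_i\zeta_i-1|\le1/20$, all $\xi_i$ and $\zeta_i$ lie in $[\frac12,2]$.

The identities $(1-p)\bar b=A(x-e)$ and $(1-q)\bar c=A^Ty+s-e$ give

$$G_P^*-G_P=\frac p{1-p}(x-e)^T(s-s^*),\qquad G_D^*-G_D=\frac q{1-q}(e-s)^T(x^*-x).$$

Componentwise, $|s-s^*|\le s$ and $|x-x^*|\le x$. So Lemma 5.1 bounds both differences by $11\Gamma$ in absolute value. Therefore

$$H_j:=\dot q\,\bar c^Tx^*_j-\dot p\,\bar b^Ty^*_j=a_DG_D^*+a_PG_P^*$$

satisfies $|H_j|\le238\Gamma$.

*Each step moves the exact center.* Let $(d_x,d_y,d_s)=z^*_{j+1}-z^*_j$. At $z^j$, put $D=(XS^{-1})^{1/2}$ and $f=D^{-1}\Delta x=-D\Delta s$. Let $\Pi$ be the orthogonal projection onto the range of $DA^T$.

We have $Ad_x=\alpha_PA\Delta x$, and $d_s-\alpha_D\Delta s$ lies in the range of $A^T$. Thus

$$\Pi D^{-1}d_x=\alpha_P\Pi f,\qquad(I-\Pi)Dd_s=-\alpha_D(I-\Pi)f.$$

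Since $\omega\Delta t=1/140$, it follows that

$$\|D^{-1}d_x\|^2+\|Dd_s\|^2\ge\frac{(\Delta t)^2}4\|f\|^2\ge\frac{0.95\,\mu}{280^2}.\tag{16}$$

Let $\rho_i$ be the ratio of the $i$th components of $x^*_{j+1}$ and $x^*_j$. The corresponding ratio for $s^*$ is $1/\rho_i$. Put

$$E=-d_x^Td_s/\mu=\sum_i(\rho_i+\rho_i^{-1}-2).$$

By the comparison above, the left side of (16) is at most

$$4.2\,\mu\sum_i\big[(\rho_i-1)^2+(\rho_i^{-1}-1)^2\big]=4.2\,\mu\sum_i(\rho_i+\rho_i^{-1})(\rho_i+\rho_i^{-1}-2)\le4.2\,\mu\,(E+2)E.$$

Hence $E\ge c_0$ for an absolute constant $c_0>0$.

*Summation.* The linear equations for the two centers give $-d_x^Td_s=(t_{j+1}-t_j)(H_{j+1}-H_j)$. In particular, $H_j$ increases. By the Cauchy–Schwarz inequality,

$$J\sqrt{c_0\mu}\le\sum_j\sqrt{(t_{j+1}-t_j)(H_{j+1}-H_j)}\le\sqrt{476\,\Gamma}.$$

Since $\Gamma/\mu=n$, we obtain $J=O(\sqrt n)$. □

We can now state the method. It stops whenever a centered iterate is a certificate.

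**Algorithm 1** Let $K=\lceil40\Gamma/\epsilon\rceil$. Run the short-step homogeneous method until $\theta\le(\nu_0/(5\Gamma))^2$, and pass to the scaled point.

1) Move to the level $\mu_{\rm hi}$.

2) Draw $i$ and $j$ independently and uniformly from $\{0,\dots,K-1\}$. Perform $K$ legs. Divide $p$ by $4$ in the first $i$ legs and by $2$ in the others. Divide $q$ by $4$ in the first $j$ legs and by $2$ in the others.

3) Move to the level $\mu_{\rm lo}$. If $G_P,G_D\le\epsilon/2$, then STOP. Otherwise go to step 1.

**Theorem 5.1** *Algorithm 1 is a $\frac12$-damped Newton-type method with step sizes in $(0,1]$. On every instance it stops with a certificate or a point satisfying (6), after an expected number*

$$O\Big(\sqrt n\,\Big(\frac\Gamma\epsilon+\ln R\Big)\Big)$$

*of iterations.*

PROOF: By Lemmas 2.1 and 2.2, the initial phase and the first change of level take $O(\sqrt n\ln(R\Gamma/\epsilon))$ iterations. They leave $p=q\le\nu_0$. By Lemma 5.2, each round then takes $O(\sqrt n\,\Gamma/\epsilon)$ iterations. All its legs have $a_P,a_D\in[\frac12,3]$ and keep the factors positive, so the step sizes lie in $(0,1]$. It remains to show that a round fails to stop with probability less than $\frac12$.

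Fix the starting point of the round and the value of $j$. Call $i$ *bad* if the round ends without a certificate and with $G_P>\epsilon/2$. Let $i<i'$ be bad, with final factors $(p,q)$ and $(p',q)$, so that $p'\le p/2$. The final pair $(y,s)$ for $i$ is dual feasible for both problems. By (15),

$$v(p',q)\ge b_{p'}^Ty=b_p^Ty+(1-p'/p)\,G_P\ge v(p,q)+0.24\,\epsilon.\tag{17}$$

The values of $v$ at bad indices lie in $[-1.01\Gamma,1.01\Gamma]$. Since $\Gamma/\epsilon\ge2$, at most $9\Gamma/\epsilon$ indices are bad.

Now fix $i$. If $q'\le q/2$ and the final point for $(p,q)$ is not a certificate and has $G_D>\epsilon/2$, then

$$v(p,q')\le c_{q'}^Tx=c_q^Tx-(1-q'/q)\,G_D\le v(p,q)-0.24\,\epsilon.$$

So at most $9\Gamma/\epsilon$ values of $j$ end in this way. The failure probability is at most $18/40$. □

Randomness can be avoided by letting the residuals grow at times, a freedom that [13] also allows.

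**Algorithm 2** Let $K=\lceil20\Gamma/\epsilon\rceil$ and $\nu_1=2^{-K}\nu_0$. Run the short-step homogeneous method until $\theta\le(\nu_1/(5\Gamma))^2$, and pass to the scaled point. As before, stop at any centered certificate.

1) Move to the level $\mu_{\rm lo}$. If $G_P,G_D\le\epsilon/2$, then STOP.

2) If $G_P>\epsilon/2$, choose the target $(p/2,q)$. Otherwise choose the target $(p,2q)$.

3) Move to the level $\mu_{\rm hi}$. Perform one leg to $(p/4,q/4)$ and one leg to the target. Go to step 1.

**Theorem 5.2** *Algorithm 2 is a deterministic $\frac12$-damped Newton-type method whose step sizes may be negative. On every instance it stops with a certificate or a point satisfying (6) within*

$$O\Big(\sqrt n\,\Big(\frac\Gamma\epsilon\ln\frac\Gamma\epsilon+\ln R\Big)\Big)$$

*iterations.*

PROOF: The initial phase and the first change of level take $O(\sqrt n\,(\Gamma/\epsilon+\ln R))$ iterations. During the first $K$ rounds both factors stay at most $\nu_0$, and each round takes $O(\sqrt n\ln(\Gamma/\epsilon))$ iterations.

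Suppose that $K$ rounds are completed without a certificate, counting each round up to the next test in step 1. A round that halves $p$ raises $v$ by at least $0.24\epsilon$, as in (17).

If a round doubles $q$ and ends at $z^+$, then $x^+$ is feasible for the old problem. Hence

$$v(p,q)\le c_q^Tx^+=c_{2q}^Tx^+-\tfrac12G_D^+\le v(p,2q)+\frac\epsilon{100}-\tfrac12G_D^+.$$

By Lemma 5.1, such a round lowers $v$ by at most $0.015\epsilon$. If the next round also doubles $q$, then $G_D^+>\epsilon/2$, and the present round raises $v$ by at least $0.24\epsilon$.

So any two consecutive rounds raise $v$ by at least $0.225\epsilon$. The total increase over an even number of the rounds then reaches

$$0.225\,\epsilon\,\lfloor K/2\rfloor\ge0.225\cdot9.75\,\Gamma>2.02\,\Gamma.$$

This contradicts (15). □

Both algorithms belong to the class covered by Theorem 4.1. On $(Q_k)$ their bounds and that lower bound are all $1/\epsilon$ up to powers of $\ln(1/\epsilon)$. On $(P_\ell)$, with $\epsilon=1/10$ and $\gamma=2$, they take $O(\sqrt n\ln n)$ iterations, whereas damped methods with equal steps take $2^{\Omega(n)}$.

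We close with the limits of these results. The lower bounds concern the start $(e,0,e)$, and they leave open whether a random, highly unbalanced start can replace unequal steps. Test (6) measures optimality for a nearby problem, and it does not bound the distance to the true optimal value. Finally, our algorithms unbalance the residuals deliberately. We do not know whether exact minimization of the potential function of [13] over its three step sizes achieves a comparable bound.
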